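# Universal Linear Prediction Under All Unimodal Sliding Windows

Claude

*Autonomous unpublished manuscript*

**Abstract**—Predictors for nonstationary signals are commonly judged by their squared error in a sliding window. We determine how the cost of universality depends on that window, for individual sequences bounded by $A$. One sequential algorithm, using $O(M\log N)$ operations per sample, comes within $2A^2[\ln M+\Gamma+3\ln(1+\Gamma)+9]$ of the best of $M$ predictors in every unimodal window of unit height and length at most $N$, in every position. Here $\Gamma$ is an explicit functional of the window's trailing side. The bound is optimal to within $O(A^2\ln\ln MN)$ for each window that stays near its peak for polylogarithmically many samples, among predictors with polylogarithmic unwindowed redundancy. For a continuous unimodal shape $f$ satisfying a doubling condition, with trailing edge at $0$, the min–max redundancy is bounded in the window length if and only if $\int_0^1 f(s)\,ds/s<\infty$. For the same shapes, the min–max redundancy against regularized batch linear prediction of fixed order $p$ is $A^2(p+2f(0)+o(1))\ln N$.

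**Index Terms**—Adaptive filters, individual sequences, linear prediction, min–max redundancy, model order, sliding windows.

## I. INTRODUCTION

Linear prediction of speech and other time-varying signals is designed and evaluated locally in time. Let $|x[t]|\le A$, with $x[t]=0$ for $t\le0$. If an error of age $k$ receives weight $w_k$, the performance of a predictor $\hat x$ at time $n$ is

$$l_n^w(x,\hat x)=\sum_{t=1}^n w_{n-t}\,(x[t]-\hat x[t])^2. \tag{1}$$

The *redundancy* of a sequential predictor is the excess of (1) over the smallest value attained in a reference class. The best reference is chosen afresh for each $n$. Each prediction must therefore serve many overlapping windows, which may favor different models.

Singer and Feder [1] showed that, without a window, performance weighting of $M$ model orders has redundancy at most $8A^2\ln M$. Their result applies to any $M$ predictors. They also stated, without proof, that it survives the use of a finite sliding window such as the Hamming window [1, Sec. IV]. If so, one could follow the locally best model at a cost independent of the window length.

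For general reference predictors, we show that no algorithm has this property under the Hamming window. Under the very similar Hann window, a suitable algorithm does. Both facts follow from one formula.

Throughout, a *window* is a unimodal sequence $w_0,w_1,\ldots\ge0$ with maximum $1$ and with $w_k=0$ for $k\ge N$. Define

$$T_k=\sum_{i\ge k}w_i,\qquad \Gamma=\Gamma_N(w)=\sum_{k:\,w_k>w_{k+1}}(w_k-w_{k+1})\ln\frac N{T_k}. \tag{2}$$

Each downward step is charged according to how little weight lies behind it. We construct a predictor that knows only $A$ and $N$ and has redundancy about $2A^2(\ln M+\Gamma)$ for all windows at once. We then prove a converse for each window that is not too sharply peaked, assuming that the predictor also performs well without a window. The converse has the same leading constant. For the usual window shapes, these results give the min–max redundancy against both a finite set of predictors and all linear predictors of a given order.

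Section II reviews earlier work. Section III describes the predictor, states the results, and proves the upper bounds. Section IV proves the lower bounds. Computation is discussed in Section V, examples are given in Section VI, and Section VII concludes.

## II. AN OVERVIEW OF PREDICTION WITH FORGETTING

Without a window, the sharp cost of $M$ predictors is $2A^2\ln M$ [2], [3]. The cost of $p$ regularized linear coefficients over $n$ samples is $A^2p\ln n$ to first order [3]–[5]. Chernov and Zhdanov [6] showed that the first bound remains valid under exponential discounting.

Rectangular windows are more expensive. The fixed-share algorithm of Herbster and Warmuth [7] has redundancy $2A^2(\ln MN+O(1))$ on every interval of length at most $N$. Guarantees on intervals were developed by Hazan and Seshadhri [8], and Adamskiy *et al.* [9] proved fixed share optimal for them under the mix loss. A similar logarithmic price per transition appears in piecewise stationary coding and prediction [10], [11].

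General time weightings can be handled by specialists [12], time selection functions [13], or fixed share [14]. Discounting at several scales is studied for linear payoffs in [15], and sliding windows with limited information in [16]. A unimodal window is an average of intervals, so the interval bound gives $2A^2(\ln MN+O(1))$ for every shape. To our knowledge, the true dependence on the shape has not been determined.

Inserting (1) into the exponential weights of [1] does not work. Take the two linear predictors $\pm x[t-1]$ and a symmetric window of even length $N$. Let the signal equal $A$ for $N+1$ samples and alternate in sign afterward. During the first $N/2$ alternations, $+x[t-1]$ receives at least half the weight, so each squared error is at least $A^2$. Once the window contains exactly $N$ alternations, $-x[t-1]$ has no error. The redundancy is then at least $A^2T_0/2$, which is linear in $N$ for the rectangular, Hamming, and Hann windows.

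We use one result of Vovk [3]. Put $\eta=1/(2A^2)$ and let $\mu$ be a probability distribution on real predictions $\xi$. Let $\hat x$ be

$$\frac A2\ln\frac{\int e^{-\eta(A-\xi)^2}d\mu}{\int e^{-\eta(A+\xi)^2}d\mu} \tag{3}$$

clipped to $[-A,A]$. Then

$$\int \exp\{\eta[(x-\hat x)^2-(x-\xi)^2]\}\,d\mu\le1\qquad\text{for all }|x|\le A. \tag{4}$$

## III. MAIN RESULTS

Let the reference predictors $\hat x_\theta$ be indexed by $\theta$, with prior probability $\pi$. Their predictions for time $t$ are available before $x[t]$ is predicted. Each $\theta$ holds an *active weight* $v(\theta)$ and *reserves* $\rho_1(\theta),\ldots,\rho_J(\theta)$. Set

$$\alpha=\frac1{N+1},\qquad J=\lceil\log_2 4N\rceil,\qquad a_j=\frac1{j(j+1)}.$$

The universal predictor $\hat x_u$ is given in Table I.

**TABLE I. Performance weighting with reserves**

Initialize $v=0$ and $\rho_j=a_j$. At each time $t\ge1$, perform the following steps, making the updates separately for every $\theta$.

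1. Set $v\leftarrow(1-\alpha)v$ and $\rho_j\leftarrow(1-\alpha)\rho_j+\alpha a_j$ for all $j$.
2. For $j=1,\ldots,J$ in turn, if $v<2^{-j}\rho_j$, move the amount $2^{-j}\rho_j$ from $\rho_j$ to $v$. Call this a *release*.
3. Compute $\hat x_u[t]$ from (3), giving $\hat x_\theta[t]$ probability proportional to $v(\theta)\pi(d\theta)$.
4. Observe $x[t]$ and set $v\leftarrow ve^{r_t}$, where $r_t(\theta)=\eta[(x[t]-\hat x_u[t])^2-(x[t]-\hat x_\theta[t])^2]$.

**Theorem 1:** For every signal bounded by $A$, every window $w$, and every $n$,

$$l_n^w(x,\hat x_u)\le-\frac1\eta\ln\int e^{-\eta\,l_n^w(x,\hat x_\theta)}\pi(d\theta)+2A^2\Psi, \tag{5}$$

where $\Psi=\Gamma+3\ln(1+\Gamma)+9$. In particular, for $M$ predictors and a uniform prior,

$$l_n^w(x,\hat x_u)\le\min_{i\le M}l_n^w(x,\hat x_i)+2A^2(\ln M+\Psi).$$

For $c\in\mathbb R^p$, write $\hat x_c[t]=\sum_{k=1}^pc_kx[t-k]$. The regularized batch error in the window is

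$$E_{n,p}^w=\min_{c\in\mathbb R^p}\{l_n^w(x,\hat x_c)+A^2\|c\|^2\}.$$

**Corollary 1:** One sequential predictor satisfies, simultaneously for all signals bounded by $A$, all windows, all $n$, and all $p\ge1$,

$$l_n^w(x,\hat x_u)\le E_{n,p}^w+A^2p\ln(1+T_0)+2A^2\ln[p(p+1)]+2A^2\Psi.$$

The three excess terms pay for the parameters, the order, and the window. The next result is a converse to Theorem 1. All predictors are deterministic, and $C$ denotes an absolute constant whose value may change.

**Theorem 2:** Let $M\ge2$, $N\ge3$, and $B\ge1$. Suppose a predictor's unwindowed redundancy on the first $2N$ samples is at most $A^2B$, for all signals bounded by $A$ and all choices of $M$ references. Let $w$ be any window, and let $b$ be its $\lceil C\ln^3(MN)\rceil$th largest weight. Then, for some such signal, references, and time $n$, the windowed redundancy is at least

$$2A^2\,[\,b(\ln M+\Gamma)-\ln B\,]-CA^2\ln\ln(MN). \tag{6}$$

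Table I satisfies the hypothesis with $B=O(\ln MN)$, by Theorem 1 applied to two adjacent rectangles. Among predictors with $B$ polylogarithmic in $MN$, it is therefore optimal to within $O(A^2\ln\ln MN)$ for every window with $b\ge1-1/\ln(MN)$. Knowing such a window in advance gives no larger advantage.

For a single window of fixed shape, the hypothesis on $B$ can be dropped. A *shape* is a continuous function $f:[0,1]\to[0,1]$ with two properties:

- For some $s_*>0$, it is nondecreasing on $[0,s_*]$, nonincreasing on $[s_*,1]$, and $f(s_*)=1$.
- For some $\kappa\in(0,1]$, it satisfies the doubling condition $f(s/2)\ge\kappa f(s)$ for all $s$.

Use the weights $w_k=f(1-k/N)$, $0\le k<N$, in (1). Thus $f(0)$ is the height at which old samples leave the window.

Let $R_N(f,M)$ be the infimum over predictors of the worst redundancy over signals, $M$ references, and $n$. Let $R_N^{\rm lin}(f,p)$ be the corresponding min–max value of $l_n^w(x,\hat x)-E_{n,p}^w$.

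**Theorem 3:** Fix a shape $f$, $M\ge2$, and $p\ge1$, and let $N\to\infty$.

(a) If $\int_0^1f(s)\,ds/s<\infty$, then $R_N(f,M)\le2A^2\ln M+C_fA^2$, where $C_f$ depends only on $f$. Otherwise,

$$R_N(f,M)=(2+o(1))A^2\int_{1/N}^1\frac{f(s)}s\,ds.$$

The lower bound already holds against two fixed first-order linear predictors, chosen in terms of $f$ and $N$.

(b) $R_N^{\rm lin}(f,p)=A^2\,(p+2f(0)+o(1))\ln N$.

The idea behind Theorem 1 is as follows. A model is costly to follow when its active weight is small where the window rises. That weight can be small only if the reserves have been drawn down by many releases. Each release, however, improves the redundancy bound for the model by an amount proportional to the window's height at that time. The two effects cancel.

The steady inflow of weight is taken from fixed share [7], and restarts timed by accumulated loss appear in [17]. The reserves and the cancellation are what produce (2).

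*Proof of Theorem 1:* The total $\int(v+\sum_j\rho_j)\,d\pi$ never exceeds $1$. Step 1 preserves this bound, step 2 conserves the total, and step 4 cannot increase it, by (4).

Fix $\theta$ and $n$. Let $v_t$ and $\rho_{j,t}$ be the values after step 2 at time $t$, and let $\beta_t$ count the releases in that step. Every release at least doubles $v$. Hence

$$v_t\ge2^{-j}\rho_{j,t},\qquad v_t\ge2^{\beta_t}(1-\alpha)v_{t-1}e^{r_{t-1}},$$

the second for $t\ge2$. Since $(1-\alpha)^N\ge1/e$, for $1\le s\le s'<s+N$ we obtain

$$\sum_{t=s}^{s'}r_t\le\ln(v_{s'}e^{r_{s'}})-\ln v_s-\ln2\sum_{t=s+1}^{s'}\beta_t+1. \tag{7}$$

For $0\le h<1$, let $k(h)$ be the largest age with $w_k>h$, and put $Y(h)=\ln(N/T_{k(h)})$. Then $Y$ is nonnegative and nonincreasing, and $\Gamma=\int_0^1Y(h)\,dh$.

Write $W_t=w_{n-t}$. Let $H$ be the set of levels $h$ for which $\{1\le t\le n:W_t>h\}$ is nonempty. For $h\in H$, that set is an interval $[s(h),s'(h)]$. Integrating (7) over $H$ gives

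$$\sum_{t=1}^nW_tr_t\le\int_H\left[\ln(v_{s'(h)}e^{r_{s'(h)}})-\ln v_{s(h)}\right]dh-V\ln2+1, \tag{8}$$

where $V=\sum_{t=2}^n\min(W_{t-1},W_t)\beta_t$.

Now fix $h\in H$, abbreviate $s=s(h)$, and put

$$S=\max_{1\le D\le N}D\,w_{k(h)+D-1},\qquad X=\ln\frac N{\max(S,1)}.$$

We claim that

$$-\ln v_s\le X+2\ln(3+1.45X)+\ln(16e)+V\ln2. \tag{9}$$

If $s=1$, this follows from $v_1\ge1/4$. If $S<1$, the latest deposit in the first reserve gives $v_s\ge\alpha/8$, which also suffices.

Otherwise $s=n-k(h)$. Let $D$ attain $S$, and put $\gamma=S/D=W_{s-D+1}$, so that $\gamma\ge e^{-X}\ge1/N$. Choose $j$ with $\gamma/4<2^{-j}\le\gamma/2$. Then $1\le j\le J$ and $j+1\le3+1.45X$.

Reserve $j$ receives $\alpha a_j$ at each of the $D$ times $s-D+1,\ldots,s$. Deposits at nonpositive times are supplied by its initial value $a_j=\sum_{i\ge0}\alpha(1-\alpha)^ia_j$. It makes at most one release at the first positive time in this range. At every later time in the range, $\min(W_{t-1},W_t)\ge\gamma$. It therefore makes at most $1+V/\gamma$ releases in the range.

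Since $1-z\ge4^{-z}$ on $[0,1/2]$, these releases leave at least a fraction $2^{-1-V}$ of each deposit. Step 1 leaves at least a fraction $1/e$. Consequently,

$$v_s\ge\frac\gamma4\cdot\frac{D\alpha a_j}e\,2^{-1-V}\ge\frac{S\,2^{-V}}{16eN(j+1)^2},$$

which proves (9).

To pass from $X$ to $Y=Y(h)$, note that

$$T_{k(h)}\le\sum_{D=1}^N\min(1,S/D)\le\max(S,1)(1+X).$$

Thus $X\le Y+\ln(1+X)$. As $\ln(1+X)\le X/2+0.2$, it follows that $X\le2Y+0.4$. Hence $1+X\le2(1+Y)$ and $3+1.45X\le4(1+Y)$, and (9) yields

$$-\ln v_s\le Y+3\ln(1+Y)+8+V\ln2.$$

Insert this in (8). The terms in $V$ have a nonpositive sum, and Jensen's inequality gives

$$\sum_{t=1}^nW_tr_t-\Psi\le\int_0^1\ln F_h(\theta)\,dh.$$

Here $F_h=v_{s'(h)}e^{r_{s'(h)}}$ for $h\in H$, and $F_h=1$ otherwise. Each $F_h$ has $\pi$-integral at most $1$. Exponentiating and using Jensen's inequality again, we obtain $\int\exp(\sum_tW_tr_t-\Psi)\,d\pi\le1$. This is (5). ∎

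*Proof of Corollary 1:* Give order $p$ prior probability $1/[p(p+1)]$, and give its coefficients the standard Gaussian law. Let $\Sigma$ be the windowed Gram matrix of the regressors. Completing the square gives

$$-\frac1\eta\ln\int e^{-\eta l_n^w(x,\hat x_c)}\,\mathcal N(dc;0,I)=E_{n,p}^w+A^2\ln\det(I+\Sigma/A^2).$$

The diagonal entries of $\Sigma$ are at most $A^2T_0$. Hadamard's inequality and (5) finish the proof. ∎

## IV. LOWER BOUNDS

By scaling, take $A=1$. We present the predictor with many false alarms, each resembling the beginning of a correlated segment. Responding to all of them would violate its unwindowed guarantee, so it must respond slowly to a real one.

This change-of-measure principle is familiar from quickest detection [18]. Here the evidence is supplied in stages, timed so that as much as possible arrives where the window is high.

Fix a window, a level $b\in(0,1]$, and an age $k_0<N$ such that $w_k<b$ for all $k>k_0$. Read the window in forward time by setting $W(u)=w_{k_0+1-u}$ for $u\le k_0+1$. Let $u_b\ge1$ be the first $u$ with $W(u)\ge b$. For $0\le h<b$, let $u(h)$ be the first $u\ge1$ with $W(u)>h$. Define

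$$d=\max(1,T_{k_0+1}),\qquad Y_0(h)=\ln\frac N{\max(u(h),d)},\qquad G=\int_0^bY_0(h)\,dh.$$

Note that $0\le Y_0\le\ln N$.

**Lemma 1:** There is an absolute constant $K_0$ with the following property. Let $K\ge\max(K_0,G)$, $B\ge1$, and $m=3\lceil20K^2\ln(KN)\rceil$. Suppose that at least $m$ weights are at least $b$. Suppose also that a predictor satisfies

$$\sum_{t=1}^{2N}\{(x[t]-\hat x[t])^2-x[t]^2\}\le B \tag{10}$$

on all signals with values in $\{0,\pm1\}$. Then there are $s\ge1$ and such a signal, of length $t_1=s+u_b+m-2$, for which

$$Z:=\sum_{t=1}^{t_1}W(t-s+1)\left\{(x[t]-\hat x[t])^2-\Big(x[t]-\frac{x[t-1]}K\Big)^2\right\}\ge2G-2\ln B-C\ln K. \tag{11}$$

Moreover, $x[t_1]=0$, and at most $m$ samples from time $s$ onward are nonzero.

The weights in (11) are those of the window ending at $n=s+k_0$.

*Proof:* Put $\epsilon=1/K$ and $\nu=\lfloor\ln(N/(BK^6d))\rfloor-1$. If $\nu<1$, then $G\le\ln B+6\ln K+2$, and the zero signal suffices. Assume $\nu\ge1$.

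*1) The schedule.* For $1\le i\le\nu$, set

$$u_i=\min\left\{u_b,\left\lceil\frac{de^i}{(\nu+1-i)^2}\right\rceil\right\},\qquad b_i=\min(b,W(u_i)).$$

We have $de^{\nu+1}\ge N/(BK^7)$. Fix $h<b$ and take any integer $q$ with

$$1\le q\le Y_0(h)-2\ln(1+Y_0(h))-\ln(BK^7)-1.$$

Then $i=\nu+1-q$ satisfies $de^i\ge e\,q^2\max(u(h),d)$. Thus $1\le i\le\nu$ and $u_i\ge u(h)$, so $b_i>h$. Counting these $q$, integrating in $h$, and using Jensen's inequality with $G\le K$, we get

$$\sum_{i=1}^\nu b_i\ge G-\ln B-C\ln K. \tag{12}$$

*2) Runs.* A *run* has a local clock starting at $1$, and a variable $\Lambda$ starting at $1$. In stage $i$, it emits zeros until its clock is at least $u_i$. It then emits one fair sign, followed by further signs called *trials*. A trial at time $t$ multiplies $\Lambda$ by $1+\epsilon x[t]x[t-1]$.

The trials stop as soon as one of the following occurs:

- $\Lambda\ge e^i$, in which case the stage *succeeds*;
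- $\Lambda\le K^{-2}$;
- the run has used $m/3$ trials in total.

A *closing zero* is then emitted. The run proceeds to the next stage only after a success, and only if stages and trials remain. Every run ends by local time $u_b+m-1\le N$, has at most $m$ nonzero samples, and keeps $\Lambda\le e^{\nu+1}$.

Suppose the trials are fair. Then $\Lambda$ is a martingale, so stage $i$ is entered with probability at most $e^{1-i}$. Also, $\ln\Lambda$ has drift at most $-\epsilon^2/2$ per trial and stays above $-2\ln K-1$. Wald's identity gives

$$\epsilon^2\,\mathbb E[\text{number of trials}]\le4\ln K+2. \tag{13}$$

Since $\sum_ie^{1-i}(u_i+2)\le10d$, the expected duration of a fair run is at most $K^3d$ when $K_0$ is large.

*3) Two signal laws.* Let $g=\lceil K^4d\rceil$, and consider the grid $1,1+g,1+2g,\ldots$ in $[1,N]$. Under the law $P$, a fair run starts at each grid point at which no run is in progress. All samples outside runs are zero. A given grid point is busy with probability at most

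$$\sum_{i\ge1}P(\text{duration}>ig)\le K^3d/g\le\epsilon.$$

All runs end by time $2N$. Every sample has conditional mean zero, so (10) implies $\mathbb E_P\sum_{t\le2N}\hat x[t]^2\le B$.

For a grid point $s$, let $Q_s$ agree with $P$ before $s$. If $s$ is busy, it emits zeros from $s$ on. Otherwise it performs one *biased* run, whose trials have conditional mean $\epsilon x[t-1]$, and then emits zeros.

During that run, the likelihood ratio of $Q_s$ to $P$ is $\Lambda$. Runs do not overlap under $P$, so

$$\sum_s\mathbb E_{Q_s}\sum_{\text{biased trials}}\hat x[t]^2\le e^{\nu+1}B.$$

There are at least $N/(2K^4d)$ grid points. We may therefore fix $s$ with

$$\mathbb E_{Q_s}\sum_{\text{biased trials}}\hat x[t]^2\le\epsilon. \tag{14}$$

*4) Length of the biased stages.* Extend the biased trials to an infinite random walk $\ln\Lambda$, with no stopping. Let $\tau_i$ be the number of trials between its first passages of levels $i-1$ and $i$. Its upward steps are less than $\epsilon$, and its drift is positive and at most $\epsilon^2/[2(1-\epsilon^2)]$. By Wald's identity,

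$$\epsilon^2\,\mathbb E\tau_i\ge2(1-\epsilon)(1-\epsilon^2).$$

Each trial multiplies $\mathbb E\Lambda^{-1/2}$ by $(\sqrt{1+\epsilon}+\sqrt{1-\epsilon})/2\le e^{-\epsilon^2/8}$. The probability of gaining less than $y$ in $k$ trials is therefore at most $e^{y/2-k\epsilon^2/8}$.

Taking $y=1$ shows that $\mathbb E\tau_i^2\le C/\epsilon^4$. Taking $y=\nu\le\ln N$ shows that $\sum_{i\le\nu}\tau_i>m/3$ has probability at most $K^{-2}$. Since $1/\Lambda$ is a martingale, the probability of ever reaching $\Lambda\le K^{-2}$ is also at most $K^{-2}$.

Thus the event $\mathcal G$ that all stages succeed has probability at least $1-2\epsilon^2$. By the Cauchy–Schwarz inequality,

$$\epsilon^2\,\mathbb E[(\tau_i-2)\mathbf1_{\mathcal G}]\ge2-C\epsilon. \tag{15}$$

*5) The expected redundancy.* Let $\mu_t$ be the conditional mean of $x[t]$ under $Q_s$. The expression in braces in (11) has conditional mean

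$$(\mu_t-\hat x[t])^2-(\mu_t-\epsilon x[t-1])^2. \tag{16}$$

For $t<s$, this is at least $-\epsilon^2x[t-1]^2$. The function $W$ is nondecreasing on $u\le0$, and its sum there is at most $d$. Its sum over any progression of spacing $g$ in that range is therefore at most $1+d/g\le2$. Group the earlier nonzero samples by their local times in their runs. A run has at most twice as many nonzero samples as trials, so (13) shows that the times $t<s$ contribute at least $-C\ln K$ to $\mathbb EZ$.

At a biased trial, (16) is at least $(1-\epsilon)\epsilon^2-\hat x[t]^2/\epsilon$. By (14), the second terms cost at most $1$ in total. At other times $t\ge s$, (16) is nonnegative unless a zero follows a nonzero sample, in which case it is at least $-\epsilon^2$.

A successful stage has at least two trials. Charge its closing zero to the last two. Since $2(1-\epsilon)\ge1$, the unpaid cost is at most $\epsilon^2$ times the rise of $W$ across these three samples. These rises sum to at most $1$. At most one other zero at a time $t\ge s$ follows a nonzero sample.

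Every trial of stage $i$ has weight at least $b_i$, and $s$ is free with probability at least $1-\epsilon$. Hence (15) gives

$$\mathbb E_{Q_s}Z\ge(2-C\epsilon)\sum_ib_i-C\ln K.$$

By (12) and $\epsilon G\le1$, this is at least the right side of (11). Some realization attains at least the expectation. ∎

The cost of the models or parameters is added by a standard information argument, in the spirit of [19].

**Lemma 2:** Let $\theta$ be random. Suppose that samples in $\{\pm1\}$ have conditional means $\mu_t(\theta)\in[-a,a]$ given $\theta$ and the past, where $a<1$. For any predictor, the expected excess squared error over $\mu_t(\theta)$ is nonnegative at each time. Its sum is at least $2(1-a^2)I$, where $I$ is the mutual information between $\theta$ and the samples.

*Proof:* The expected excess is $\mathbb E(\mu_t-\hat x[t])^2\ge\mathbb E(\mu_t-\bar\mu_t)^2$, where $\bar\mu_t$ is the posterior mean. The negative entropy of a sign with mean $\mu$ has second derivative $1/(1-\mu^2)$. The divergence between signs with means $\mu_t$ and $\bar\mu_t$ is thus at most $(\mu_t-\bar\mu_t)^2/[2(1-a^2)]$. Sum over $t$ and use the chain rule. ∎

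*Proof of Theorem 2:* The case $b=0$ is trivial. Otherwise, take $K=K_0+\ln(MN)$ and $h_0=\min(b,1/\ln N)$. Let $k_0$ be the largest age with $w_k\ge h_0$.

If $h_0\le h<b$, then $h_0=1/\ln N$, and $T_{k(h)}$ is at least both $h_0u(h)$ and $T_{k_0+1}$. Thus $Y_0(h)\ge Y(h)-\ln\ln N$. Also, $Y(h)\le\ln(N/h)$, so $\int_0^{h_0}Y\le2$. Since $Y$ is nonincreasing,

$$G\ge b\Gamma-\ln\ln N-2.$$

Let the first reference predict $0$ and the other $M-1$ predict $x[t-1]/K$. Apply Lemma 1. With a suitable constant in the definition of $b$, the next $m'=\lceil4K^2\ln M\rceil$ samples still have weight at least $b$.

On these samples, let references $2,\ldots,M$ predict $\epsilon$ times independent fair signs. Choose one such reference $\theta$ uniformly, and draw samples in $\{\pm1\}$ with its predictions as their means. Let $P_i$ be the likelihood of these samples under reference $i$. The conditional entropy of $\theta$, averaged over the sign array, is

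$$\mathbb E\ln\sum_i\frac{P_i}{P_\theta}\le2\ln\mathbb E\sum_i\sqrt{\frac{P_i}{P_\theta}}\le2\ln\left[1+M\Big(\frac{1+\sqrt{1-\epsilon^2}}2\Big)^{m'}\right]\le2\ln2.$$

Fix an array for which this bound holds. By Lemma 2, the new samples add at least $2b\ln M-C$ to the expected redundancy against reference $\theta$. Choose a realization that does at least as well. Complete the window with zero samples and zero reference predictions, which cannot reduce the redundancy. This proves (6). ∎

Before proving Theorem 3, we observe that a windowed guarantee implies (10). Suppose the windowed redundancy against the zero predictor never exceeds $R$. Extend a signal of length $2N$ by zeros, and sum the guarantee over $1\le n<3N$. Each of the first $2N$ samples has total weight $T_0$, and the later terms are nonnegative. Thus (10) holds with

$$B=\max(1,3NR/T_0). \tag{17}$$

*Proof of Theorem 3:* The largest sampled weight $f_N$ tends to $1$. Divide the weights by $f_N$, and take $k_0=N-1$. Then $d=1$, and $W(u)=f(u/N)/f_N$ for $1\le u\le N$. Define $u(h)$ as above for all $h<1$, and put

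$$G_1=\int_0^1\ln\frac N{u(h)}\,dh=\int_1^N\max_{u\le y}W(u)\,\frac{dy}y=\frac1{f_N}\int_{1/N}^1\frac{f(s)}s\,ds+O_f(1).$$

The last equality uses monotonicity up to $s_*$. The range beyond $s_*$ contributes $O_f(1)$.

Doubling and unimodality give $\kappa h\,u(h)/2\le T_{k(h)}\le u(h)$. Hence $\Gamma=G_1+O_f(1)$. By continuity, $G_1=(f(0)+o(1))\ln N$. Theorem 1 and Corollary 1 now give all the upper bounds. For the lower bounds, note that $G\ge bG_1$ and that $T_0$ is of order $N$.

*(a)* Suppose the integral diverges, and take $K=K_0+\Gamma$. It suffices to consider predictors with redundancy $O(K)$, so (17) gives $B=O(K)$. As $m$ is polylogarithmic in $N$, continuity allows $b\to1$. Lemma 1, followed by zeros, gives redundancy at least $(2-o(1))G_1$ against the references $0$ and $x[t-1]/K$.

*(b)* Fix $b<1$ and take $K=K_0+\ln N$. It suffices to consider predictors with redundancy $O(\ln N)$. Comparison with $c=0$ gives $B=O(\ln N)$ in (17). Lemma 1 supplies a prefix with

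$$Z\ge(2bf(0)-o(1))\ln N.$$

Draw $c$ uniformly from $(\epsilon,0,\ldots,0)+[-1/m,1/m]^p$, so that $\|c\|_1=o(1)$. Append $p$ samples equal to $1$, then $L$ signs with conditional means $\hat x_c[t]$, and then zeros. We may take $L$ to be a positive constant fraction of $N$ while keeping the weights of these $L$ samples at least $b$.

The window starts at $s$. On $[s,t_1]$, the predictions $\hat x_c[t]$ and $\epsilon x[t-1]$ differ at no more than $p(m+1)$ times, each time by at most $p/m$. Replacing one by the other therefore costs $O_p(1)$. The $p$ inserted samples, the final zeros, and the penalty $\|c\|^2$ also cost $O_p(1)$.

It remains to bound the information in the $L$ random samples. Let $z_t$ be their regressor vectors and put $\Sigma=\sum_tz_tz_t^T$. Its diagonal entries equal $L$. Each off-diagonal entry is a martingale sum with variance at most $L$, plus a term bounded by $L\|c\|_1+p$. By Chebyshev's inequality, its least eigenvalue is at least $L/2$, except with probability $O_p(1/L)$. Also,

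$$\mathbb E\Big\|\sum_tz_t(x[t]-c^Tz_t)\Big\|^2\le pL.$$

Least squares, replaced by zero on the exceptional event, thus estimates $c$ with mean-square error $O_p(1/L)$. The Gaussian maximum-entropy bound gives

$$I\ge p\ln(2/m)+\frac p2\ln L-O_p(1)=\Big(\frac p2-o(1)\Big)\ln N.$$

By Lemma 2, these samples add at least $(bp-o(1))\ln N$ to the expected redundancy. Letting $N\to\infty$ and then $b\to1$ completes the proof. ∎

## V. ALGORITHMIC ISSUES

For $M$ references, Table I uses $O(M\log N)$ arithmetic operations per sample, counting exponentials and logarithms. It stores $O(M\log N)$ numbers and never forms a windowed loss. If the references are the lattice outputs of [1], generating them adds only $O(M)$ operations.

Corollary 1 applies Table I to a continuum of coefficients, and we do not claim an efficient implementation of it. For Lipschitz shapes, however, ordinary fixed share is sufficient.

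**Proposition 1:** Initialize $v=1$, and replace steps 1 and 2 of Table I by $v\leftarrow(1-\alpha)v+\alpha$. Put $\Delta_k=w_k-w_{k+1}$. Then (5) holds with $\Psi$ replaced by

$$\Psi'=1+\sum_{k:\,\Delta_k>0}\Delta_k\max\left\{0,\ln\frac{(N+1)\Delta_k}{w_k}\right\}.$$

*Proof:* For $t\ge2$, put $\zeta_t=\alpha/v_t\in(0,1)$. Then $v_{t-1}e^{r_{t-1}}=v_t(1-\zeta_t)/(1-\alpha)$. Thus (7) holds with $\ln(1-\zeta_t)$ in place of $-\beta_t\ln2$.

Integrate over the levels. A time $t\ge2$ with $\Delta=W_t-W_{t-1}>0$ contributes

$$\Delta\ln(\zeta_t/\alpha)+W_{t-1}\ln(1-\zeta_t)\le\Delta\ln\frac{\Delta}{\alpha W_t},$$

as is seen by maximizing over $\zeta_t$. The other logarithms $\ln(1-\zeta_t)$ are negative, and $v_1=1$. The proof ends as in Theorem 1. ∎

For a Lipschitz shape, every $\Delta_k$ is $O(1/N)$ except the last, and $\sum_{\Delta_k>0}\Delta_k\ln(1/w_k)\le1$. Hence $\Psi'\le f(0)\ln N+O_f(1)$.

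With a Gaussian prior, the weight at time $t$ is now a mixture of at most $t$ Gaussians, one for each restart. Each is updated by regularized recursive least squares, and (3) has a closed form. For Lipschitz shapes, the rate in Theorem 3(b) is therefore attained with a number of operations per sample polynomial in $t$ and $p$.

## VI. EXAMPLES

Table II evaluates Theorem 3 for several shapes. The Hamming window differs from the Hann window only by a rescaling and a pedestal of height $0.08$. That pedestal makes the redundancy against two predictors unbounded. The last row shows that tapering continuously to zero is not sufficient to keep it bounded.

**TABLE II. Leading min–max redundancy, in units of $A^2$, for fixed $M\ge2$ and $p$**

| Shape | Against $M$ predictors | Against regularized order-$p$ prediction |
|---|---|---|
| Rectangular | $2\ln N$ | $(p+2)\ln N$ |
| Hamming | $0.16\ln N$ | $(p+0.16)\ln N$ |
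| Hann, Bartlett, Blackman | bounded | $p\ln N$ |
| $f(s)=1/\ln(e/s)$ | $2\ln\ln N$ | $p\ln N$ |

Next consider a Hann window of length $\ell\le N$. Here $\Gamma=\ln(N/\ell)+O(1)$, whereas a rectangle of any length has $\Gamma=\ln N$. One predictor thus serves all time scales, paying at each scale for the number of nonoverlapping positions. The same calibration by $N/\ell$ occurs in multiscale testing [20].

Finally, let $N$ be even, and let the window equal $1$ on its newer half and $h$ on its older half. Then

$$\Gamma=(1-h)\ln\frac N{1+hN/2}+h\ln\frac Nh.$$

For fixed $M$, Theorems 1 and 2 and (17) show that the min–max redundancy is $2A^2\Gamma+O(A^2\ln\ln N)$.

If $h\in(0,1)$ is fixed, then $\Gamma=h\ln N+O(1)$, so the interior jump has no first-order cost. The interval bound and Proposition 1 both charge the full $\ln N$. If $h=N^{-1/2}$, then $\Gamma=\frac12\ln N+O(1)$. A tail of vanishing height therefore halves the redundancy of a rectangular window.

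## VII. CONCLUDING REMARKS

Universality over parameters and model orders can be extended to the position, length, and shape of a unimodal window. The additional cost is governed by the functional (2). The proof of Theorem 1 uses squared error only through (4). It therefore applies, with $2A^2$ replaced by $1/\eta$, to every $\eta$-mixable loss, including the logarithmic loss of universal coding.

Several questions remain. For general windows, the upper and lower bounds differ by $O(A^2\ln\ln MN)$, and the converse weakens for very narrow peaks. Windows with several lobes are not covered. The lower bounds for finite classes use fixed linear predictors or general references, so they do not determine the redundancy against the particular recursive least-squares predictors of [1]. It would also be useful to have an efficient implementation of Corollary 1 for all windows.
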